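# Two-Point Priors Decide Which Channels a Weighted Sum of MMSEs Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted sum of the minimum mean-squared errors (MMSEs) of $J$ additive Gaussian noise channels has been proposed as a figure of merit for sensor networks. This paper asks what the sum guarantees about a channel outside the network when the prior is unknown. Let $S_1,\dots,S_J$ be the inverse noise covariances. Uniformly over all priors, the sum bounds the MMSE of a white-noise channel if the signal-to-noise ratio of that channel exceeds $s^*=\max_{\|z\|=1}\min_j z^{\mathsf T}S_jz$, and fails to do so below $s^*$. The weights enter through a halfspace depth. The remaining constant depends only on $J$ and on the margin above the threshold, and not on the dimension or the noise covariances. The threshold can lie a factor of order $J^2$ below the one obtained from the concavity of mutual information. Examples show that the margin cannot be removed, and that the dimension-free bound fails when a function of the input is estimated instead of the input itself.

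## I. Introduction

The MMSE of a Gaussian channel is rarely available in closed form, so much of its theory consists of inequalities that hold for whole classes of priors. Fauß *et al.* [1] study a weighted sum of the MMSEs of $J$ channels with a common input, as the prior ranges over a Kullback–Leibler ball. They propose that the sensors of a network report their errors to a central unit, which uses the weighted sum as a global performance measure.

This proposal leads to a question. Suppose that the central unit sees a small weighted sum and knows nothing about the prior. For which other channels can it conclude that the input can be estimated accurately?

Existing tools give sufficient conditions. The first is degradation [2]: a channel that is better than one of the sensors in every direction has a smaller MMSE. The less noisy order [3] and the crossing properties of the MMSE [4], [5] also compare one channel with one other channel. The second tool is the concavity of mutual information in the matrix signal-to-noise ratio (SNR) [6]–[8]. As shown in Section IV-A, it covers channels that are strictly better than a convex combination of the sensors.

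A necessary condition comes from priors with two atoms: in each direction, some sensor must be no better than the new channel. For $J\ge3$ this condition can be much weaker than both sufficient ones. There is also reason to doubt that it suffices in high dimension, where errors are typically caused by exponentially many competing points, none of which is likely to be confused with the input on its own.

This paper shows that the necessary condition is sufficient, up to an arbitrarily small SNR margin and with a constant that is independent of the dimension. To our knowledge, neither this criterion nor its fixed-dimensional version has appeared before. The bounds of [1] are not used.

Several ideas in the proofs are borrowed. Two-point lower bounds go back to Ziv and Zakai [9] and Le Cam [10], and the construction of estimators from pairwise tests to Le Cam and Birgé [10], [11]. Priors with a rare distant atom are familiar from sparse estimation [12]. Step 2 below is a finite-dimensional analogue of the convexity of the joint essential numerical range [13].

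Section II formalizes the question, and Section III states and proves the answer. Section IV gives explicit constants for two kinds of sensor networks. Section V concludes.

## II. Problem Formulation

Let $X\sim P_X$ take values in $\mathbb R^K$ and have a finite second moment. For a matrix $S\succeq0$, let
$$Y_S=S^{1/2}X+G,$$
where $G$ is standard Gaussian and independent of $X$. The channel $Y_j=X+N_j$ of [1] is equivalent to $Y_{S_j}$ with $S_j=\Sigma_{N_j}^{-1}$. Singular $S_j$ are allowed here. Define
$$M(S)=E[\operatorname{Cov}(X\mid Y_S)],\qquad \operatorname{mmse}(S)=\operatorname{tr}M(S).$$

Fix $S_1,\dots,S_J\succeq0$ and weights $\lambda_1,\dots,\lambda_J>0$. For $s>0$, the quantity of interest is the largest constant $\gamma(s)$ such that
$$\sum_{j=1}^J\lambda_j\operatorname{mmse}(S_j)\ \ge\ \gamma(s)\,\operatorname{mmse}(sI)\qquad\text{for all }P_X. \tag{1}$$
It will be compared with
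$$d(s)=\min_{\|z\|=1}\ \sum_{j=1}^J\lambda_j\,\mathbf 1\{z^{\mathsf T}S_jz\le s\}.$$
This is Tukey's halfspace depth [14] of $sI$ among the weighted points $S_j$, with the halfspaces restricted to normals $zz^{\mathsf T}$. It is positive if and only if $s\ge s^*$, where
$$s^*=\max_{\|z\|=1}\ \min_j\ z^{\mathsf T}S_jz .$$

Throughout, $\|z\|_S^2=z^{\mathsf T}Sz$, $\|S\|$ is the operator norm, $\Pi_W$ is the orthogonal projection onto a subspace $W$, and $\Phi$ is the standard normal distribution function. Three known facts are used.

**(F1)** For a finitely supported prior, $I(X;Y_S)$ is concave in $S\succeq0$ with gradient $M(S)/2$ [7, Lemma 4]; see also [6]. Hence, for all $S,T\succeq0$,
$$\operatorname{tr}\big((T-S)M(T)\big)\le\operatorname{tr}\big((T-S)M(S)\big). \tag{2}$$

**(F2)** If $u$ is $(1/\kappa)$-Lipschitz and $\Pr(u(G)\ge0)\le q\le\frac12$, then Gaussian isoperimetry [15] gives, for $r\ge0$,
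$$\Pr(u(G)>r)\le\Phi\big(\Phi^{-1}(q)-\kappa r\big)\le q\,e^{-\kappa^2r^2/2}.$$

**(F3)** If $\varphi:\mathbb R^K\to[0,1]$ is neither almost everywhere $0$ nor almost everywhere $1$, then $y\mapsto\Phi^{-1}(E\varphi(y+\nu G))$ is $(1/\nu)$-Lipschitz. This follows from the Neyman–Pearson lemma; see also [16].

## III. Main Result

**Theorem 1.** *For every $J$ and every $\rho>1$ there is a constant $c(J,\rho)>0$ such that, for all dimensions $K$, all $S_1,\dots,S_J\succeq0$, all weights and all $s>0$,*
$$c(J,\rho)\,d(s/\rho)\ \le\ \gamma(s)\ \le\ d(s).$$
*In particular, $\gamma(s)=0$ for $s<s^*$ and $\gamma(s)>0$ for $s>s^*$.*

With unit weights and $s^*>0$, the theorem gives, for every prior,
$$\operatorname{mmse}(\rho s^*I)\le\frac1{c(J,\rho)}\sum_{j=1}^J\operatorname{mmse}(S_j).$$
For instance, a sequence of codebooks of growing dimension with vanishing per-letter MMSE at $J$ receivers also has vanishing per-letter MMSE in white noise at SNR $\rho s^*$.

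A target channel with colored noise and SNR matrix $sS_0$, $S_0\succ0$, is covered by applying the theorem to $S_0^{1/2}X$. The threshold becomes $\max_{z\neq0}\min_j\|z\|^2_{S_j}/\|z\|^2_{S_0}$, and the constant loses at most the condition number of $S_0$.

The next theorem shows that two features of Theorem 1 are necessary. Write $\operatorname{mmse}_f(S)$ for the MMSE of estimating $f(X)$ from $Y_S$.

**Theorem 2.**

*(a) Let $0<\varepsilon\le1$ and $1\le\rho<1+\varepsilon/8$. There are a dimension $K$, matrices $S_1,S_2$ with $s^*=1$, and a prior such that*
$$\operatorname{mmse}(S_1)+\operatorname{mmse}(S_2)<3\varepsilon\operatorname{mmse}(\rho I).$$

*(b) Suppose that no $S_j$ satisfies $S_j\preceq sI$. Then there are block lengths $N\to\infty$, priors on $\mathbb R^{NK}$ and functions $f$ with values $\pm1$ such that $\operatorname{mmse}_f(I_N\otimes S_j)\to0$ for every $j$, while $\operatorname{mmse}_f(sI)\to1$.*

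For the pair $S_1=\operatorname{diag}(2,0)$, $S_2=\operatorname{diag}(0,2)$, the threshold is $s^*=1$ at every block length. A bound for arbitrary functions that is uniform in the block length requires $s\ge2$, which is plain degradation.

### Proof of Theorem 1

*Upper bound.* Let $z$ attain $d(s)$, and choose $s'>s$ such that no $z^{\mathsf T}S_jz$ lies in $(s,s']$. Let $X=Lz$ with probability $\delta=e^{-s'L^2/2}$, and $X=0$ otherwise. If $\pi$ is the posterior probability of $X\neq0$, then
$$\operatorname{mmse}(S)=L^2E[\pi(1-\pi)]=\delta L^2\,E[1-\pi\mid X\ne0].$$
Given $X\ne0$, the posterior log-odds equal $(z^{\mathsf T}Sz-s')L^2/2+O_P(L)$ as $L\to\infty$. Hence $\operatorname{mmse}(S)/(\delta L^2)$ tends to $1$ if $z^{\mathsf T}Sz<s'$ and to $0$ if $z^{\mathsf T}Sz>s'$. Inserting this in (1) gives $\gamma(s)\le d(s)$.

*Lower bound: reductions.* It suffices to treat finitely supported priors. To see this, let $g$ be the standard Gaussian density, and let $m_0(y),m_1(y),m_2(y)$ be the expectations of $g(y-S^{1/2}X)$ multiplied by $1$, $X$ and $\|X\|^2$, respectively. Then
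$$\operatorname{mmse}(S)=\int\big(m_2-\|m_1\|^2/m_0\big)\,dy .$$
Along finitely valued approximations converging to $X$ in $L^2$, the integrand converges pointwise. It lies between $0$ and $m_2$, and $\int m_2=E\|X\|^2$ converges. By generalized dominated convergence, the MMSE converges.

Rescale $X$ so that $s=\rho$, and assume $d(1)>0$. Discard the sensors with $\lambda_j<d(1)/J$. Their total weight is less than $d(1)$, so the remaining sensors satisfy
$$\min_j\|z\|_{S_j}\le\|z\|\qquad\text{for all }z. \tag{3}$$
It is therefore enough to prove that, for at most $J$ matrices satisfying (3),
$$\operatorname{mmse}(\rho I)\le C\,B,\qquad\text{where } B=\sum_j\operatorname{mmse}(S_j). \tag{4}$$
Here and below, all constants depend only on $J$ and $\rho$. Fix $\tau\in(0,1)$ with $(1+\tau)^4<\rho$.

The plan is to isolate a subspace $V$ of bounded dimension. Concavity handles the errors outside $V$, together with any one direction inside $V$. Pairwise tests handle the rest.

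**Step 1: The matrices may be assumed bounded.** Let $b_i=(64J^4/\tau^2)^i$. One of the $J+1$ intervals $(b_i,b_{i+1}]$, $0\le i\le J$, contains none of the norms $\|S_j\|$. Fix this $i$, call $j$ *large* if $\|S_j\|>b_{i+1}$, and put $\omega=\tau/(2J\sqrt{b_i})$. Then $b_{i+1}=16J^2/\omega^2$.

For large $j$, let $e_j$ be a unit top eigenvector of $S_j$. Given a unit vector $z$, set
$$z'=z+\omega\sum_{j\text{ large}}\xi_je_j,$$
with $\xi_j$ independent and uniform on $[-1,1]$. For each large $j$, the event $|\langle z',e_j\rangle|<\omega/(2J)$ has probability at most $1/(2J)$. So for some realization none of these events occurs, and then $\|z'\|_{S_j}>2>\|z'\|$ for all large $j$.

By (3), some $j$ with $\|S_j\|\le b_i$ has $\|z'\|_{S_j}\le\|z'\|$. For this $j$,
$$\|z\|_{S_j}\le(1+J\omega)+\sqrt{b_i}\,J\omega\le1+\tau .$$

Discard the large sensors and replace $X$ by $(1+\tau)X$, which divides all SNRs by $(1+\tau)^2$. After renaming, (3) holds, $\|S_j\|\le b:=b_J$ for all $j$, and $\rho>(1+\tau)^2$. Fix
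$$(1+\tau)^2<\rho_1<\rho_2<\rho .$$

**Step 2: An exceptional subspace.** *There is a subspace $V$ with $\dim V\le(J+1)(J+2)(b/\tau+1)^J$ that has the following property. If $W\subseteq V$ has codimension at most one in $V$, and $Q\succeq0$ vanishes on $W$, then*
$$\min_j\operatorname{tr}(S_jQ)\le(1+\tau)\operatorname{tr}Q. \tag{5}$$

For a unit vector $w$, let $q(w)=(w^{\mathsf T}S_jw)_j$. Partition the cube of possible values, with coordinates in $[0,b]$, into at most $(b/\tau+1)^J$ boxes of side at most $\tau$.

Choose unit vectors $w_1,w_2,\dots$ greedily. Call a box *full* if it contains $q(w_i)$ for $J+2$ indices $i$ chosen so far. Let $V$ be the span of all $w_i$ and $S_jw_i$ chosen so far. As long as there is a unit vector $w\perp V$ such that the box of $q(w)$ is not full, append $w$ to the list. The process stops after at most $(J+2)(b/\tau+1)^J$ steps, which gives the dimension bound. At termination, $q(w)$ lies in a full box for every unit vector $w\perp V$.

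The $w_i$ are orthonormal, and $w_i^{\mathsf T}S_jw_l=0$ for $i\ne l$. For a full box $A$, let $E_A$ be the span of its $J+2$ vectors. Since $A$ is convex, every unit vector $e\in E_A$ has $q(e)\in A$.

Now let $Q$ be as in the claim. Then
$$Q=uu^{\mathsf T}+Q',\qquad Q'\succeq0,\quad Q'\text{ vanishing on }V .$$
Indeed, if $Q$ vanishes on $V$, take $u=0$. Otherwise let $v$ span $V\cap W^\perp$ and take $u=Qv/\sqrt{v^{\mathsf T}Qv}$.

Write $Q'=\sum_l\mu_ly_ly_l^{\mathsf T}$ with $\mu_l>0$ and unit vectors $y_l\perp V$. Let $\mu_A$ be the sum of the $\mu_l$ with $q(y_l)\in A$. Only full boxes have $\mu_A>0$. In each $E_A$ choose a unit vector $e_A$ orthogonal to $u$ and to all $S_ju$, which is possible because these are at most $J+1$ constraints. The vector $z=u+\sum_A\sqrt{\mu_A}\,e_A$ then satisfies
$$\|z\|^2=\operatorname{tr}Q,\qquad z^{\mathsf T}S_jz\ge\operatorname{tr}(S_jQ)-\tau\operatorname{tr}Q\quad\text{for all }j .$$
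Applying (3) to $z$ gives (5).

**Step 3: Only large errors in $W$ matter.** Consider any finitely supported prior, any $\rho'\in[\rho_1,\rho]$, and any $W$ as in Step 2. Let $X'$ be a conditionally independent copy of $X$ given $Y_{\rho'I}$, and let $Z=X-X'$. Then $M:=M(\rho'I)=\frac12E[ZZ^{\mathsf T}]$. *There are constants $\beta,C_2>0$ such that*
$$\operatorname{tr}M\le C_2\Big(B+E\big[\|\Pi_WZ\|^2\,\mathbf 1\{\|\Pi_WZ\|>\beta\}\big]\Big). \tag{6}$$

Apply (5) to $Q=\Pi_{W^\perp}M\Pi_{W^\perp}$, and use
$$\|Z\|_{S_j}^2\le(1+\tau)\|\Pi_{W^\perp}Z\|_{S_j}^2+(1+1/\tau)\,b\,\|\Pi_WZ\|^2 .$$
For some $j$, this gives
$$\operatorname{tr}(S_jM)\le(1+\tau)^2\operatorname{tr}M+(1+1/\tau)\,b\operatorname{tr}(\Pi_WM).$$
On the other hand, (2) gives $\operatorname{tr}((\rho'I-S_j)M)\le\rho'\operatorname{mmse}(S_j)\le\rho B$. Since $\rho'\ge\rho_1>(1+\tau)^2$, there is a constant $C_1$ with
$$\operatorname{tr}M\le C_1\big(B+\operatorname{tr}(\Pi_WM)\big). \tag{7}$$

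Next, reveal the unordered pair $\{X,X'\}$ to each sensor, whose noise is taken independent of this pair. This cannot increase its MMSE. Given the pair, $X$ is uniform on it, so every estimator at sensor $j$ has conditional risk at least $\frac14\|Z\|^2\Phi(-\|Z\|_{S_j}/2)$. If $\|Z\|\le1$, then (3) gives $\|Z\|_{S_j}\le1$ for some $j$. Since $\Phi(-\frac12)/4\ge1/13$,
$$E\big[\|Z\|^2\mathbf 1\{\|Z\|\le1\}\big]\le13B .$$
Moreover, $\min(\|Z\|^2,\beta^2)\le\|Z\|^2\mathbf 1\{\|Z\|\le1\}+\beta^2\|Z\|^2$. Therefore
$$\operatorname{tr}(\Pi_WM)\le7B+\beta^2\operatorname{tr}M+\tfrac12E\big[\|\Pi_WZ\|^2\mathbf 1\{\|\Pi_WZ\|>\beta\}\big].$$
Insert this in (7) with $\beta^2=1/(2C_1)$. This proves (6) with $C_2=16C_1$.

**Step 4: Tests between cells.** Return to the given prior, with finite support $\mathcal X$. Let $f_j$ be its MMSE estimator at sensor $j$, and put
$$R(x)=\sum_jE\big[\|f_j(Y_{S_j})-x\|^2\mid X=x\big],\qquad\text{so that } E\,R(X)=B .$$
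Partition $V$ into a grid of cubes of diameter $h=\beta/8$. Let $a(x)$ be the center of the cube containing $\Pi_Vx$, and let $\mathcal X_a=\{x\in\mathcal X:a(x)=a\}$. Only centers with $\mathcal X_a\neq\emptyset$ are considered.

Fix two centers $a,a'$ at distance $\ell\ge2h$, and put $e=(a'-a)/\ell$. *There is a randomized test between $\mathcal X_a$ and $\mathcal X_{a'}$, based on $x+G/\sqrt{\rho_1}$, whose error probability satisfies*
$$p(x)\le16\,C_2R(x)/\ell^2\qquad\text{for every }x\in\mathcal X_a\cup\mathcal X_{a'}. \tag{8}$$

Let $W=V\cap e^\perp$. Any two points of $\mathcal X_a\cup\mathcal X_{a'}$ have projections onto $W$ at distance at most $h<\beta$. So for every prior $\pi$ on this set, the expectation in (6) vanishes. The $f_j$ remain feasible estimators under $\pi$. Hence the MMSE of $\pi$ at SNR $\rho_1$ is at most $C_2\sum_x\pi(x)R(x)$.

Let $\hat x$ be the MMSE estimate under $\pi$, and decide for $a'$ when $\langle\hat x-(a+a')/2,\,e\rangle>0$. An error requires $\|\hat x-x\|\ge(\ell-h)/2\ge\ell/4$. By Markov's inequality, (8) holds on average under $\pi$.

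The error vectors $(p(x))_x$ of all randomized tests form a convex set, which is compact by weak compactness of the set of tests. If no member of this set satisfied (8), a separating hyperplane would give a prior $\pi$ for which (8) fails on average for every test. This proves the claim.

**Step 5: Amplification.** Put $\eta=\rho-\rho_2$. By sufficiency, the channel $Y_{\rho I}$ is equivalent to the pair
$$Y^{(1)}=X+G_1/\sqrt{\rho_2},\qquad Y^{(2)}=X+G_2/\sqrt\eta,$$
with independent standard Gaussian $G_1,G_2$. *There is a test between $\mathcal X_a$ and $\mathcal X_{a'}$, based on this pair, whose error probability satisfies*
$$\tilde p(x)\le5\,p(x)\,e^{-c_1\ell^2}\qquad\text{whenever }p(x)\le\tfrac14, \tag{9}$$
*where $c_1>0$ is a constant.*

Let $\varphi(y)$ be the probability that the test of Step 4 decides for $a'$. If $\varphi$ is almost everywhere $0$ or almost everywhere $1$, keep this constant decision; then $p(x)\in\{0,1\}$ and (9) holds. Otherwise let $\nu^2=1/\rho_1-1/\rho_2$ and define
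$$u(y)=\Phi^{-1}\big(E\varphi(y+\nu G)\big),\qquad U=u(Y^{(1)}),\qquad D=\sqrt\eta\,\big\langle Y^{(2)}-\tfrac{a+a'}2,\,e\big\rangle .$$
The new test decides for $a'$ if $U+D/2>0$, and for $a$ otherwise. Ties have probability zero, so by symmetry it suffices to consider $X=x\in\mathcal X_a$.

In this case $E\,\Phi(U)=p:=p(x)$. By (F3), $U$ is a $(1/\kappa)$-Lipschitz function of $G_1$, with $\kappa=\nu\sqrt{\rho_2}$. Also $D\le G_0-m$, where $m=\sqrt\eta\,\ell/4$ and $G_0=\langle G_2,e\rangle$ is standard normal and independent of $U$. An error thus requires $U>(m-G_0)/2$. There are two cases.

- If $G_0\le m/2$, an error requires $U>m/4$. Markov's inequality gives $\Pr(U\ge0)\le2p\le\frac12$. By (F2), this case has probability at most $2p\,e^{-\kappa^2m^2/32}$.
- If $G_0>m/2$, an error requires $U>-G_0/2$. Given $G_0$, this has probability at most $p/\Phi(-G_0/2)\le4p\,e^{G_0^2/4}$, by Markov's inequality and the bound $\Phi(-t)\ge\frac14e^{-t^2}$ for $t\ge0$. Integration over $G_0>m/2$ gives at most $3p\,e^{-m^2/16}$.

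Adding the two cases proves (9).

**Step 6: A tournament.** Run the tests of Step 5 on the same data, for all pairs of centers at distance at least $2h$. Let $r(a)$ be the largest distance from $a$ to a center that beats $a$, with $r(a)=0$ if there is none. Let $\hat a$ minimize $r$. If $\|\hat a-a\|\ge2h$, then one of $a,\hat a$ beats the other, so
$$\|\hat a-a\|\le\max\{r(a),r(\hat a)\}=r(a). \tag{10}$$

Fix $x\in\mathcal X$ and let $a=a(x)$. Centers with $\ell^2<64C_2R(x)$ contribute at most $64C_2R(x)$ to $r(a)^2$. For the other centers, (8) gives $p(x)\le\frac14$, so (9) applies. Consequently,
$$E\big[r(a)^2\mid X=x\big]\le64C_2R(x)+80C_2R(x)\sum_{a'}e^{-c_1\|a'-a\|^2}\le C_3R(x). \tag{11}$$
The last step holds because the centers lie on a cubic lattice of spacing $h/\sqrt{\dim V}$, and $\dim V$ is bounded by Step 2.

Finally, apply (6) with $\rho'=\rho$ and $W=V$, drawing $X'$ from the posterior given $(Y^{(1)},Y^{(2)})$. If $\|\Pi_VZ\|>\beta=8h$, then some $\xi\in\{X,X'\}$ satisfies
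$$\|\Pi_V\xi-\hat a\|\ge\tfrac12\|\Pi_VZ\|>4h .$$
Then $\|a(\xi)-\hat a\|>\frac72h$, and (10) gives $\|\Pi_VZ\|\le2\big(r(a(\xi))+h/2\big)\le3\,r(a(\xi))$.

The vectors $X$ and $X'$ have the same joint law with the data. By (11), the expectation in (6) is therefore at most $18\,E[r(a(X))^2]\le18\,C_3B$. This proves (4) and the theorem. ∎

### Proof of Theorem 2

*(a)* Let $L\to\infty$, $n=\lceil e^{\varepsilon L^2/2}\rceil$ and $\delta=e^{-(1+\varepsilon/4)L^2}$. On $\mathbb R^{n+1}\times\mathbb R^{n+1}$ take $S_1=\operatorname{diag}(2I,0)$ and $S_2=\operatorname{diag}(0,2I)$, so that $s^*=1$. Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. With probability $1-\delta$ let $X=0$. Otherwise let
$$X=L\big(e_0+\sqrt\varepsilon\,e_{m_1},\ e_0+\sqrt\varepsilon\,e_{m_2}\big),$$
where $m_1,m_2$ are independent and uniform on $\{1,\dots,n\}$.

For $S=\operatorname{diag}(s_1I,s_2I)$, the posterior log-odds of $X\ne0$, given that $X\neq 0$, are
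$$L^2\Big(\frac{s_1+s_2}2-1-\frac\varepsilon4\Big)+\log\Lambda_1+\log\Lambda_2+O_P(L).$$
Here $\Lambda_k$ is the average of the likelihood ratios of the $n$ possible values of $m_k$. If $s_k=0$, then $\Lambda_k=1$. If $s_k\ge1$, the true value of $m_k$ contributes $\exp\big((s_k-1)\varepsilon L^2/2+O_P(L)\big)$ to $\Lambda_k$, and the other values together contribute at most $1$ in expectation. Hence $\log\Lambda_k=(s_k-1)\varepsilon L^2/2+O_P(L)$.

The coefficient of $L^2$ in the log-odds is thus $\varepsilon/4>0$ at $S_1$ and at $S_2$. At $\rho I$ it is $(\rho-1)(1+\varepsilon)-\varepsilon/4<0$. As in the upper bound of Theorem 1, the two $e_0$ coordinates contribute $o(\delta L^2)$ to $\operatorname{mmse}(S_j)$ and $(2-o(1))\delta L^2$ to $\operatorname{mmse}(\rho I)$. The remaining coordinates contribute at most $2\varepsilon\delta L^2$ to any MMSE. The ratio in the claim is therefore at most $2\varepsilon+o(1)$.

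*(b)* The construction is the parity scheme from secret sharing. Choose $s'>s$ and unit vectors $z_j$ with $z_j^{\mathsf T}S_jz_j>s'$. Let $n=\lceil e^{s'L^2/2}\rceil$, and let $T$ be a uniform sign. Given $T$, and independently for each $j$, draw signs $\xi_{j1},\dots,\xi_{jn}$ uniformly subject to $\prod_i\xi_{ji}=T$. Let $X$ consist of the $N=Jn$ blocks $L\xi_{ji}z_j$, and let $f(X)=T$.

Sensor $j$ recovers all signs of group $j$, and hence $T$, except with probability at most $n\Phi(-L\|z_j\|_{S_j})\to0$.

Now consider SNR $s$. The signs within one group are unconditionally independent, and each has MMSE at least $\Phi(-L\sqrt s)$. The posterior mean of $T$ given one group therefore has second moment at most $(1-\Phi(-L\sqrt s))^n\to0$. So the total variation distance between the laws of that group's observations under $T=1$ and $T=-1$ tends to zero. The groups are independent given $T$, so the same holds for all $J$ groups together. Hence $\operatorname{mmse}_f(sI)\to1$. ∎

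## IV. An Application Involving Distributed Estimation

Consider the scheme of [1], in which the sensors report their errors to a central unit. Theorem 1 tells this unit which channels the reports certify, without any knowledge of the prior. The constant produced by its proof is far too small for numerical use. This section gives explicit constants in two situations.

### A. Replacing the network by a time-shared sensor

Let $\sum_j\lambda_j=1$. A unit that listens to sensor $j$ for a fraction $\lambda_j$ of the time has the SNR matrix $\bar S=\sum_j\lambda_jS_j$. Suppose that $\bar S\preceq sI$. Apply (2) with $T=\rho sI$ and $S=S_j$, drop the nonpositive term $-\operatorname{tr}(S_jM(S_j))$, and average over $j$. For finitely supported priors, and hence for all priors,
$$\sum_j\lambda_j\operatorname{mmse}(S_j)\ge\Big(1-\frac1\rho\Big)\operatorname{mmse}(\rho sI). \tag{12}$$

The constant is optimal. Take $K=s=1$, $S_1=0$, $S_2=\rho'>\rho$ and $\lambda_2=1/\rho'$. Then $\bar S=1$, and Theorem 1 gives $\gamma(\rho)\le1-1/\rho'$.

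Optimizing over the convex combination, (12) certifies every SNR above
$$s_{\rm conv}=\min_{\theta_j\ge0,\ \sum_j\theta_j=1}\Big\|\sum_j\theta_jS_j\Big\|\ \ge\ s^* .$$
Yuan's lemma [17] states that if the maximum of two quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. For $J=2$ it gives $s_{\rm conv}=s^*$. Together with Theorem 2(a), this shows that the best constant $c(2,\rho)$ is of exact order $\rho-1$ as $\rho\downarrow1$.

### B. Directional sensors

For more sensors the two thresholds separate. Let $K=2$, $J\ge3$ and $S_j=v_jv_j^{\mathsf T}$ with $v_j=(\cos\frac{\pi j}J,\sin\frac{\pi j}J)^{\mathsf T}$. Degradation certifies $s\ge1$, and concavity certifies $s>s_{\rm conv}=\frac12$. The true threshold is
$$s^*=\sin^2\frac{\pi}{2J}\sim\frac{\pi^2}{4J^2}.$$
In low dimension, the following bound reaches this threshold with an explicit constant that does not depend on $J$. It also applies to functions of the input.

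**Theorem 3.** *Let $\rho>1$ and $A=E\big[1/\Phi(-\|G\|/\sqrt\rho)\big]<\infty$, where $G$ is standard Gaussian in $\mathbb R^K$. For every finitely supported prior and every vector-valued $f$,*
$$\sum_j\lambda_j\operatorname{mmse}_f(S_j)\ge\frac{d(s)}{8A}\operatorname{mmse}_f(\rho sI).$$
*In particular, $\gamma(\rho s)\ge d(s)/(8A)$.*

*Proof.* Rescale so that $s=1$. Let $f_j$ be the MMSE estimator of $f(X)$ at sensor $j$, let $R_j(x)$ be its risk at $x$, and let $R=\sum_j\lambda_jR_j$. Take support points $x,x'$ and numbers $t,t'\ge0$ with $t+t'\ge\|x-x'\|$. Put $\Delta=\|f(x)-f(x')\|$.

Suppose that $\|x-x'\|_{S_j}\le\|x-x'\|$. By the Neyman–Pearson lemma, either the event $\|f_j-f(x)\|\ge\Delta/2$ has probability at least $\Phi(-t)$ under $x$, or its complement has probability at least $\Phi(-t')$ under $x'$. In both cases
$$\frac{\Delta^2}4\le\frac{R_j(x)}{\Phi(-t)}+\frac{R_j(x')}{\Phi(-t')}.$$
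These $j$ have total weight at least $d(1)$. Hence the same inequality holds with $R$ in place of $R_j$ and $d(1)\Delta^2/4$ on the left.

Given $Y=x+G/\sqrt\rho$, let $\hat x$ minimize $R(x')/\Phi(-\|Y-x'\|)$ over the support. Taking $x'=\hat x$, $t=\|Y-x\|$ and $t'=\|Y-\hat x\|$ gives
$$d(1)\,\|f(\hat x)-f(x)\|^2\le\frac{8R(x)}{\Phi(-\|G\|/\sqrt\rho)}.$$
Averaging over $G$ and $x$ proves the bound. The statement about $\gamma$ follows by the approximation used for Theorem 1. ∎

The constant $A$ grows exponentially with $K$, and Theorem 2(b) shows that some dependence on $K$ is unavoidable for general $f$.

Neither explicit bound replaces Theorem 1. For example, let $t=\sin^2(\pi/2J)$ and consider the $2J$ sensors
$$v_jv_j^{\mathsf T}\oplus2tI_n\oplus0_n\qquad\text{and}\qquad v_jv_j^{\mathsf T}\oplus0_n\oplus2tI_n .$$
For every $n$, they have $s^*=t$ and $s_{\rm conv}\ge\frac12$. Between these thresholds, (12) does not apply and the constant of Theorem 3 vanishes as $n\to\infty$. Theorem 1 gives a constant that is uniform in $n$.

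## V. Concluding Remarks

The white-noise channels controlled by a weighted sum of MMSEs have been identified, apart from the threshold value itself. Priors with two atoms determine the threshold, and above it the bound is uniform in the dimension and the noise covariances. This uniformity requires a positive SNR margin, and it does not extend to arbitrary functions of the input.

Two questions are left open. The first is the behavior at $s=s^*$ for a fixed network. The second is the true dependence of $c(J,\rho)$ on $J$. In particular, we do not know whether the constant can be chosen independent of both $J$ and $K$.
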